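# Fixed-Order Myopic Summarization of $T$ Metric Batches Has Optimal Ratio $T+2$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limits of greedy online summarization. Data arrive in $T$ batches, representatives are selected from each batch, and the batch is encoded before the next one arrives. Elhamifar and De Paolis Kaluza process each batch by randomized double greedy, which scans the items once and decides on each using two values of the facility location cost. We ask how much can be gained by using these values differently, when the scan order is prescribed and batch sizes are unrestricted. For metric dissimilarities, we prove that every such rule has worst-case expected cost ratio at least $T+2$, even with randomization and unlimited memory and computation. A simple rule with one function evaluation per item attains this bound. In particular, the optimal ratio for one batch of $n$ items is exactly $3$, whereas double greedy has ratio $\Theta(\sqrt n)$. In the same model, we determine the entire trade-off between selection and encoding costs. Without the triangle inequality, the optimal one-batch ratio is linear in $n$.

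## 1. Introduction

A summary of a dataset is a small set of its items that can stand in for the others. The facility location objective scores a summary by charging a price for each representative and adding the dissimilarity of every item to its closest representative [1, 2].

For metric dissimilarities, this objective is well understood when the algorithm can inspect the distances. A simple greedy method has ratio $3$ [3], and more elaborate methods do considerably better [4, 5]. Other methods use only values of the objective. Local search obtains a constant ratio by repeatedly revising its choices [6]. Reverse greedy, which always deletes the least useful representative, has ratio between $\Omega(\log n/\log\log n)$ and $O(\log n)$ for $k$-median [7].

When items arrive one at a time, the optimal ratio is $\Theta(\log n/\log\log n)$ in adversarial order [8, 9] and constant in random order [8, 10, 11]. For $T$ adversarial batches it is $\Theta(T)$, as observed in [12].

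**One-Pass Subset Selection.** Elhamifar and De Paolis Kaluza [1] summarize a stream by solving a facility location problem on each batch, with earlier representatives available for free. Their greedy solver is the randomized double greedy algorithm of [13]. It scans the batch once and, for each item, tosses a coin whose bias depends on two marginal costs.

The factor $1/2$ quoted for this solver in [1] is a guarantee for maximizing a nonnegative submodular function. The summarization cost is supermodular and is minimized, so that guarantee does not transfer. This leaves two questions: what does the solver achieve, and what is the best that any replacement for its coin can achieve?

Huang and Borodin [14] formalized the possible replacements as *online double-sided myopic algorithms* with next-attainable queries, and proved limits for deterministic submodular maximization. Lower bounds for greedy facility location are also known in priority models [15, 16], where the algorithm sees distances and influences the order. To our knowledge, no constant ratio was known for facility location cost in the myopic model.

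**Paper Contributions.** We answer both questions for metric dissimilarities and a prescribed scan order, in the worst case over inputs and batch sizes.

- Our main result is that no randomized myopic rule has ratio below $T+2$. More generally, factors $\gamma_s$ on the selection cost and $\gamma_e$ on the encoding cost require $(\gamma_s-T)(\gamma_e-2)\ge 2T$.
- A rule that uses only one of the two marginal costs attains every point of this curve. Unrestricted online algorithms have optimal ratio $T$, so myopia costs exactly an additive $2$ for every $T$.
- Double greedy has ratio $\Theta(\sqrt n)$ on a single batch, with a lower bound on the real line.

Several ingredients have precedents. The nesting of our batches follows Fotakis [9]. Stars with a discarded center, and representatives that move away through many cheap deletions, appear in [7]. Our rule can be viewed as a deletion version of Meyerson's algorithm [8], and its analysis uses randomly shifted distances, as do [12, 17]. The constant $3$ also occurs for a tuned version of Meyerson's algorithm in random arrival order [10], where it is optimal among time-oblivious request-local rules [11]. Our lower bound concerns different information and allows the rule to use its whole history.

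**Paper Organization.** Section 2 reviews online subset selection. Section 3 defines myopic rules, analyzes double greedy and presents our rule. Section 4 proves the lower bound and the matching guarantee. Section 5 concludes.

## 2. Online Subset Selection Review

An input consists of a price $\lambda>0$, a possibly empty set $\mathcal E_0$ of initial representatives, and ordered batches $\mathcal D_1,\dots,\mathcal D_T$ with $n$ items in total. Except in Section 4.5, the dissimilarity $d$ is a metric in which several items may share a location. We write $d(j,\mathcal S)=\min_{i\in\mathcal S}d(i,j)$, with $d(j,\varnothing)=\infty$.

At time $t$, an online algorithm selects $\mathcal S_t\subseteq\mathcal D_t$, sets $\mathcal E_t=\mathcal E_{t-1}\cup\mathcal S_t$, and pays $f_t(\mathcal S_t)$, where

$$f_t(\mathcal S)\triangleq\lambda|\mathcal S|+c_t(\mathcal S),\qquad c_t(\mathcal S)\triangleq\sum_{j\in\mathcal D_t}d(j,\mathcal E_{t-1}\cup\mathcal S).\tag{1}$$

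This is the objective (9) of [1]. The total cost is $\mathrm{ALG}=\sum_t f_t(\mathcal S_t)$. As is usual in online facility location, encoding costs are not revised later.

An offline summary is any set $\mathcal R$ of items. We let

$$o_j\triangleq d(j,\mathcal E_0\cup\mathcal R),\qquad C(\mathcal R)\triangleq\sum_j o_j,\qquad \mathrm{OPT}\triangleq\min_{\mathcal R}\ \lambda|\mathcal R|+C(\mathcal R).$$

Assigning each item to a closest member of $\mathcal E_0\cup\mathcal R$ partitions the items into *groups*.

An algorithm has *guarantee* $(\gamma_s,\gamma_e)$, where $\gamma_s,\gamma_e\ge0$, if

$$\mathbb E[\mathrm{ALG}]\le\gamma_s\,\lambda|\mathcal R|+\gamma_e\,C(\mathcal R)\tag{2}$$

for every fixed input with $T$ batches and every $\mathcal R$. It has *ratio* $\rho$ if it has guarantee $(\rho,\rho)$. We normalize $\lambda=1$ unless stated otherwise.

As a benchmark, we record the standard $\Theta(T)$ bound [9, 12] with its constant.

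**Proposition 1** *Minimizing (1) exactly in every batch has ratio $T$, and no online algorithm has a smaller ratio.*

*Proof.* The upper bound is immediate for $T=1$. In general, for each $r\in\mathcal R$ whose group meets $\mathcal D_t$, select the member of that intersection closest to $r$. Each $j\in\mathcal D_t$ is then encoded at cost at most $2o_j$. Exact minimization therefore has guarantee $(T,2)$, which gives ratio $T$ for $T\ge2$.

For the lower bound, put an initial representative at $0$ and let batch $t$ consist of $M^t$ items at $\sum_{i=1}^t M^{-i}$. Every batch costs at least $1$. Selecting one item of the last batch shows that $\mathrm{OPT}\le1+2T/M$. Let $M\to\infty$. ∎

## 3. Myopic Subset Selection

Number the items of the current batch $1,\dots,n_t$ in their prescribed order. A scan starts from $\mathcal X_0=\varnothing$ and $\mathcal Y_0=\mathcal D_t$. At step $\ell$, it either *keeps* item $\ell$ by adding it to $\mathcal X$, or *drops* it by removing it from $\mathcal Y$. The output is $\mathcal S_t=\mathcal X_{n_t}=\mathcal Y_{n_t}$.

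**Definition 1** *A myopic rule knows $\lambda$, $T$ and the batch sizes, and identifies items only by their positions. At the start of batch $t$, it receives $f_t(\varnothing)$ and $f_t(\mathcal D_t)$. At step $\ell$, it receives the forward value $f_t(\mathcal X_{\ell-1}\cup\{\ell\})$ and the backward value $f_t(\mathcal Y_{\ell-1}\setminus\{\ell\})$. It then keeps or drops $\ell$, using an arbitrary randomized function of everything it has seen in all batches.*

For one batch, this is the randomized online Q-Type 1 model of [14]. We express the two values through the *gain* and the *loss*

$$g_\ell\triangleq c_t(\mathcal X_{\ell-1})-c_t(\mathcal X_{\ell-1}\cup\{\ell\}),\qquad h_\ell\triangleq c_t(\mathcal Y_{\ell-1}\setminus\{\ell\})-c_t(\mathcal Y_{\ell-1}).$$

An item saves less when added to a larger set, so $g_\ell\ge h_\ell\ge0$.

### 3.1. Randomized Double Greedy Algorithm

Algorithm 1 of [1] is written for maximization, so we apply it to $-f_t$. It keeps item $\ell$ with probability $a_\ell/(a_\ell+b_\ell)$, where $a_\ell=(g_\ell-1)_+$ and $b_\ell=(1-h_\ell)_+$. An item with infinite gain is kept. If $a_\ell=b_\ell=0$, then $g_\ell=h_\ell=1$, and we allow either decision.

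**Proposition 2** *On one metric batch of $n\ge9$ items, the worst-case ratio of randomized double greedy lies between $\lfloor\sqrt n\rfloor/6$ and $3\sqrt n+2$. The lower bound holds on the real line.*

*Proof.* Let $k=\lfloor\sqrt n\rfloor$ and $m=n-k$. Put an initial representative at $2(k+1)/m$, item $\ell\le k$ at $2(k+1-\ell)/m$, and the last $m$ items at $0$. Each of the first $k$ items has gain at least $2$, whatever the earlier decisions, and is kept with probability at least $1/2$. Thus $\mathbb E[\mathrm{ALG}]\ge k/2$, while $\mathrm{OPT}\le1+k(k+1)/m\le3$.

For the upper bound, let $\mathcal R$ be optimal. If $\mathrm{OPT}<1$, then $\mathcal R=\varnothing$, all gains are below $1$, and the algorithm is optimal. Assume $\mathrm{OPT}\ge1$.

An item with $g_\ell>1$ is dropped with probability at most $1/g_\ell$. By diminishing gains,

$$\mathbb E\,c_1(\mathcal S_1)\le C(\mathcal R)+\mathbb E\sum_{\ell\in\mathcal R\setminus\mathcal S_1}g_\ell\le C(\mathcal R)+|\mathcal R|.$$

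It remains to count the kept items, each of which has gain at least $1$. Let $\eta=1/\sqrt n$, and call item $i$ *near* if $o_i\le\eta$. At most $\sqrt n\,C(\mathcal R)$ items are not near.

Once a near item in the group of $r\in\mathcal R$ is kept, every item $j$ has encoding cost at most $d(j,r)+\eta$. All near items of that group are at distance at least $d(j,r)-\eta$ from $j$. The later kept ones therefore have total gain at most $2\eta n$, and there are at most $2\sqrt n$ of them. Similarly, kept near items in the groups of $\mathcal E_0$ have total gain at most $\eta n$. Hence

$$|\mathcal S_1|\le\sqrt n\,C(\mathcal R)+(1+2\sqrt n)|\mathcal R|+\sqrt n.$$

Adding the two estimates proves the claim. ∎

### 3.2. Exponential Drop Algorithm

In the example above, large gains lead double greedy to keep many nearly identical items. The following rule ignores gains altogether.

> **Algorithm 1: Exponential Drop**
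>
> **Input:** Batch $\mathcal D_t$, encoding cost $c_t(\cdot)$, price $\lambda$, parameter $\beta>0$.
>
> 1. Initialize $\mathcal Y=\mathcal D_t$.
> 2. For $\ell=1,\dots,n_t$:
>    - Compute $h_\ell=c_t(\mathcal Y\setminus\{\ell\})-c_t(\mathcal Y)$.
>    - With probability $e^{-\beta h_\ell/\lambda}$, remove $\ell$ from $\mathcal Y$.
>
> **Output:** $\mathcal S_t=\mathcal Y$.

Since $c_t(\mathcal D_t)=0$ and the current value of $c_t(\mathcal Y)$ can be stored, the rule needs one evaluation per item.

## 4. Theoretical Analysis

In this section, we determine exactly which guarantees myopic rules can have. We begin with the lower bound.

**Theorem 1** *Let $T\ge1$. If a myopic rule has guarantee $(\gamma_s,\gamma_e)$ on all metric inputs with $T$ batches, then*

$$\gamma_s>T,\qquad\gamma_e>2,\qquad(\gamma_s-T)(\gamma_e-2)\ge2T.\tag{3}$$

*This holds even if the guarantee is required only on inputs with one initial representative and no two points at the same location.*

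**Theorem 2** *For every $\beta>0$, Algorithm 1 has guarantee $\big(T(1+1/\beta),\,2(1+\beta)\big)$ on metric inputs with $T$ batches, in every scan order.*

As $\beta$ varies, Theorem 2 traces the boundary of (3). Setting $\gamma_s=\gamma_e$ gives the optimal ratio.

**Corollary 1** *The optimal ratio of a myopic rule on metric inputs with $T$ batches is $T+2$. Algorithm 1 attains it with $\beta=T/2$.*

The proof of Theorem 1 has two parts. We first show that one extra cluster per batch makes the forward values useless. We then interleave two kinds of items with identical losses. Keeping an item of the first kind stops a large cluster from drifting away from its representative, while keeping one of the second kind is wasteful. A potential function shows that no use of the history avoids this conflict.

### 4.1. Hiding the Forward Values

Call a myopic rule *blind* if it ignores $f_t(\varnothing)$ and all forward values. Since $f_t(\mathcal D_t)=\lambda n_t$, a blind rule effectively sees only the losses.

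**Lemma 1** *Fix a finite family of metric inputs with $\lambda=1$, one initial representative $e_0$, and common batch sizes. Suppose a myopic rule has guarantee $(\gamma_s,\gamma_e)$ on the restricted inputs described in Theorem 1. Then some blind rule satisfies*

$$\mathbb E[\mathrm{ALG}]\le\gamma_s(|\mathcal R|+T)+\gamma_e\,C(\mathcal R)+1$$

*for every input in the family and every $\mathcal R$.*

*Proof.* Let $\Delta$ bound all distances in the family. Put $W=\Delta+2$ and $F=n(1+\Delta)$, so that $F$ bounds every value of $f_t$ and every total cost. Take $\delta\in(0,1)$, $U>0$ and an integer $Q\ge(n+1)U/\delta$. For every $t$ and $0\le\ell\le n_t$, independently draw $u_{t,\ell}$ uniformly from $[\ell U,(\ell+1)U)$.

We enlarge an input as follows. Change the price to $1+\delta$ and add $\delta$ to the distance between any two distinct original points, including $e_0$. At the end of batch $t$, append a set $\mathcal Z_t$ of $Q$ items at mutual distance $\delta/Q$. Each item of $\mathcal Z_t$ is at distance

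- $W-u_{t,\ell}/Q$ from original item $\ell$ of batch $t$;
- $W-u_{t,0}/Q$ from $e_0$ and from the original items of other batches;
- $W$ from the items of $\mathcal Z_{t'}$, for $t'\ne t$.

The listed distances lie in $[W-\delta,W]$, and distances between distinct original points lie in $[\delta,W-\delta]$. The triangle inequality follows. Moreover, no original item is closer to an appended item than to $e_0$.

Let $f'_t$ be the objective of the enlarged input. Let $f_t$ be the original objective, computed with the original items kept so far. For $\mathcal S\subseteq\mathcal D_t$ and nonempty $\mathcal Z\subseteq\mathcal Z_t$,

$$f'_t(\mathcal S\cup\mathcal Z)=f_t(\mathcal S)+n_t\delta+(1+\delta)|\mathcal Z|+(Q-|\mathcal Z|)\delta/Q,\tag{4}$$

$$f'_t(\mathcal S)=f_t(\mathcal S)+n_t\delta+QW-u_{t,\max\mathcal S},\tag{5}$$

where $\max\varnothing=0$.

The blind rule draws the variables $u_{t,\ell}$, simulates the given rule on the enlarged input, and copies its decisions on original items. It supplies values as follows.

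- The value of the full batch and the backward values of original items are computed from (4).
- The value of $\varnothing$ and the forward values of original items are computed from (5), with the unknown term $f_t(\mathcal S)$ omitted.
- While $\mathcal Z_t$ is scanned, each requested set has the form $\mathcal S_t\cup\mathcal Z$. If $\mathcal Z\neq\varnothing$, the rule uses (4), since the backward values determine $f_t(\mathcal S_t)$. If $\mathcal Z=\varnothing$, it repeats the value already reported for $\mathcal S_t$.

Only the $n+T$ answers of the second type introduce an error. Each uses a fresh variable $u_{t,\ell}$, and the omitted term shifts a uniform distribution of width $U$ by at most $F$. The simulated and true runs can therefore be coupled to agree except with probability $(n+T)F/U$.

In the true run, (4) and (5) show that the original cost is at most the enlarged cost. Apply (2) to $\mathcal R$ together with one item of each $\mathcal Z_t$, and average over the $u_{t,\ell}$. The expected cost of the blind rule is at most

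$$\gamma_s(1+\delta)(|\mathcal R|+T)+\gamma_e\big(C(\mathcal R)+(n+T)\delta\big)+(n+T)F^2/U.$$

Choose $\delta$ small and $U$ large. ∎

### 4.2. A Hard Distribution for Blind Rules

Fix $\sigma>0$ and positive integers $s,K,L$, and define

$$q=\frac1{K+s},\qquad\varepsilon=\frac{\sigma}{sqL},\qquad N=KL,\qquad G=1+N\varepsilon,\qquad V=(1+\sqrt\sigma)^2K.$$

We take $L$ large enough that $\varepsilon\le1$ and $L\ge V$. Let $M\ge K(N+8)G$ be an integer.

**The metric.** There are three kinds of components. Each has diameter at most $G$, and points in different components are at distance $G$.

1. The *hub* contains the initial representative $e_0$. *Blank* items are located at $e_0$. *Decoys* are at distance $\varepsilon/2$ from $e_0$ and $\varepsilon$ from each other.

2. Each batch has its own *star*. It consists of a *center* item and of *leaves*, which are at distance $\varepsilon/2$ from the center and $\varepsilon$ from each other.

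3. There are $K$ *lines*, shared by all batches. Put $\xi_1=0$ and $\xi_t=\xi_{t-1}-2G/M^t$ for $t\geq 2$. On each line, batch $t$ has $M^t-1$ *spare* items at $\xi_t$. It also has a *chain* of at most $N+1$ items, numbered from $0$, at positions
$$x_0=\xi_t,\qquad x_{l+1}=x_l+\frac{\varepsilon}{M^t+l}.\tag{6}$$

On a line, the items of batch $t$ span less than $G/M^t$, and they are at distance at least $G/M^t$ from all items of earlier batches.

**The order.** Batches are generated independently. Each has four phases.

1. The $K(M^t-1)$ spares and $L-1$ times as many blanks arrive in uniformly random order.

2. The center and $L-1$ decoys arrive in uniformly random order.

3. There are $K$ *epochs* of $L$ steps each. Every step independently draws a uniform *label* $k\in\{1,\dots,K+s\}$. In epoch $e$, the arriving item is the next item of chain $k$ if $k\le e$, a blank if $e<k\le K$, and a new leaf if $k>K$.

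4. The next item of each chain and one more leaf arrive.

The distribution has finite support, and the batch sizes are deterministic. Phase 4 ensures that, throughout the first three phases, $\mathcal Y$ contains an unscanned leaf and the next item of every chain.

**Lemma 2** *Each input has an offline summary $\mathcal R$ with $|\mathcal R|=K+T$ such that, on average over the distribution,*

$$\mathbb E\,C(\mathcal R)\le T\left(\frac{\sigma K}2+\frac{\sigma(K+s)}{2s}+2\right).$$

*Proof.* Select the $T$ centers and one item at $\xi_T$ on each line. Consider batch $t$.

The expected number of leaves is $Nsq+1$, so their expected cost is $(\sigma K+\varepsilon)/2$. The decoys cost at most $L\varepsilon/2=\sigma(K+s)/(2s)$. Since $\xi_t-\xi_T\le4G/M^{t+1}$, the items on one line cost at most

$$\frac{NG}{M^t}+(M^t+N)\frac{4G}{M^{t+1}}\le\frac{(N+8)G}{M}\le\frac1K.$$

Sum these bounds over lines and batches. ∎

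### 4.3. The Cost of a Blind Rule

Let $H_a=\sum_{i=1}^a1/i$, with $H_0=0$.

**Lemma 3** *On the distribution above, every blind rule satisfies, for each $t$,*

$$\mathbb E\,f_t(\mathcal S_t)\ge(1-\varepsilon)\left(1-\frac VL\right)\left(V-\frac{\sigma K}s-sH_K\right).$$

*Proof.* Condition on the random choices of the rule and on all earlier batches.

*The first two phases.* Every loss in Phase 1 is $0$, because $e_0$ and item $0$ of each chain are available. Every loss in Phase 2 is $\varepsilon/2$, because a decoy moves to $e_0$ and the center moves to a leaf. The positions kept in these phases therefore do not depend on the random arrangement.

If at least $V$ positions are kept, the claimed bound holds. Otherwise, each position holds a spare or the center with probability $1/L$. With probability at least $1-V/L$, the center and all spares are thus dropped. Condition on any arrangement for which this happens. The labels remain independent and uniform.

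*Indistinguishable steps.* Call chain $k$ *live* if epoch $k$ has begun and none of the chain's items has been kept. Suppose item $l$ of a live chain is scanned in Phase 3. Dropping it transfers $M^t+l$ items from a representative at $x_l$ to one at $x_{l+1}$. By (6), its loss is exactly $\varepsilon$.

A leaf scanned in Phase 3 also has loss exactly $\varepsilon$. Its own encoding cost rises from $0$ to $\varepsilon$, and the leaf of Phase 4 keeps all other costs unchanged.

The losses observed before step $r$ of Phase 3 are determined by the earlier labels. Indeed, the loss of a chain item depends on later chain items only through its immediate successor, which always exists and has a fixed position. Let $\varphi_r\in\{0,1\}$ indicate whether the rule would keep the item at step $r$ on seeing loss $\varepsilon$. Let $A_r$ be the number of live chains just before that step. Both are functions of the earlier labels.

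*Accounting.* In Phase 3, let $N_c$ count the steps that scan a live chain, $N_\star$ the scanned leaves, and $N_+$ the kept leaves.

If the first kept item of a chain is item $l$, then the batch's items on that line cost at least

$$1+\sum_{i<l}(M^t+i)(x_{i+1}-x_i)=1+l\varepsilon.$$

If no item of the chain is kept, the $M^t$ items at $\xi_t$ cost at least $G=1+N\varepsilon$ in total. At least $N_c-K$ items are dropped from live chains, so the lines together cost at least $K+\varepsilon(N_c-K)$. A kept leaf costs $1$, and a dropped leaf costs at least $\varepsilon$. Therefore

$$f_t(\mathcal S_t)\ge(1-\varepsilon)\big(K+\varepsilon N_\star+\varepsilon N_c+N_+\big).\tag{7}$$

Let $B_e$ be the number of live chains at the end of epoch $e$, with $B_0=0$. We have $A_r\ge B_e$ throughout epoch $e$, and each label has probability $q$. Hence

$$\varepsilon\,\mathbb EN_\star=\sigma K,\qquad\varepsilon\,\mathbb EN_c=\varepsilon q\sum_r\mathbb EA_r\ge\frac\sigma s\sum_{e=1}^K\mathbb EB_e,\qquad\mathbb EN_+=sq\sum_r\mathbb E\varphi_r.\tag{8}$$

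*The potential.* Consider $H_A$, where $A$ is the current number of live chains. It starts at $0$, ends at most at $H_K$, and rises by $1/(B_{e-1}+1)$ when epoch $e$ begins.

If $A_r\ge1$, step $r$ lowers the potential by $1/A_r$ with conditional probability $qA_r\varphi_r$, and otherwise leaves it unchanged. The conditional expected decrease at any step is therefore at most $q\varphi_r$. Since $1/(B_0+1)\ge1/(B_K+1)$, we obtain

$$q\sum_r\mathbb E\varphi_r\ge\sum_{e=1}^K\mathbb E\frac1{B_e+1}-H_K.\tag{9}$$

Combining (8) and (9), and using $\frac\sigma s(B+1)+\frac s{B+1}\ge2\sqrt\sigma$, gives

$$\mathbb E[\varepsilon N_c+N_+]\ge\sum_{e=1}^K\mathbb E\left[\frac{\sigma B_e}s+\frac s{B_e+1}\right]-sH_K\ge2\sqrt\sigma K-\frac{\sigma K}s-sH_K.$$

Substitute this and $\varepsilon\,\mathbb EN_\star=\sigma K$ into (7), and account for the probability of the conditioning event. ∎

**Proof of Theorem 1.** Apply Lemma 1 to the support of the distribution. Lemmas 2 and 3 then give

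$$T(1-\varepsilon)\Big(1-\frac VL\Big)\Big(V-\frac{\sigma K}s-sH_K\Big)\le\gamma_s(K+2T)+\gamma_eT\Big(\frac{\sigma K}2+\frac{\sigma(K+s)}{2s}+2\Big)+1.$$

First let $L\to\infty$, so that $\varepsilon\to0$. Next divide by $K$ and let $K\to\infty$. Finally let $s\to\infty$. This yields $T(1+\sqrt\sigma)^2\le\gamma_s+\gamma_eT\sigma/2$, that is,

$$(\gamma_s-T)+(\gamma_e-2)\frac{T\sigma}2\ge2T\sqrt\sigma\qquad\text{for all }\sigma>0.$$

Small $\sigma$ forces $\gamma_s>T$, and large $\sigma$ forces $\gamma_e>2$. Taking $\sqrt\sigma=2/(\gamma_e-2)$ gives $\gamma_s-T\ge2T/(\gamma_e-2)$. ∎

### 4.4. Guarantee of the Exponential Drop Algorithm

Fix a batch $\mathcal D=\mathcal D_t$ and condition on $\mathcal E=\mathcal E_{t-1}$. Give each $j\in\mathcal D$ an independent exponential *tolerance* $\theta_j$ with mean $1/\beta$. The *tolerance scan* drops item $\ell$ exactly when

$$d\big(j,\mathcal E\cup(\mathcal Y_{\ell-1}\setminus\{\ell\})\big)\le\theta_j\qquad\text{for all }j\in\mathcal D.\tag{10}$$

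This scan uses individual distances, which a myopic rule cannot see. Nevertheless, Algorithm 1 reproduces it.

**Lemma 4** *The tolerance scan and Algorithm 1 have the same output distribution.*

*Proof.* Fix $\mathcal S\subseteq\mathcal D$. Viewed as an output, it determines all sets $\mathcal Y_\ell$ and losses $h_\ell$. If $\mathcal E\cup\mathcal S=\varnothing$, neither procedure outputs $\mathcal S$. Otherwise, put $r_j=d(j,\mathcal E\cup\mathcal S)$.

Distances to $\mathcal E\cup\mathcal Y_\ell$ never decrease during the scan. The tolerance scan thus outputs $\mathcal S$ if and only if both of the following hold:

1. $\theta_j\ge r_j$ for all $j$;
2. for each $\ell\in\mathcal S$, some $j$ violates (10).

For $\ell\in\mathcal S$, let $\mathcal J_\ell$ contain the items whose unique closest member of $\mathcal E\cup\mathcal Y_{\ell-1}$ is $\ell$. Since $\ell$ is kept, it remains their unique closest representative. The sets $\mathcal J_\ell$ are therefore disjoint, and $r_j=d(j,\ell)$ on $\mathcal J_\ell$.

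Under condition 1, only an item of $\mathcal J_\ell$ can violate (10) at step $\ell$. It does so when $\theta_j-r_j$ is smaller than its contribution to $h_\ell$. Given condition 1, the variables $\theta_j-r_j$ are again independent exponentials with mean $1/\beta$. The probability of the output $\mathcal S$ is thus

$$e^{-\beta\sum_jr_j}\prod_{\ell\in\mathcal S}\big(1-e^{-\beta h_\ell}\big).$$

By telescoping, $\sum_jr_j=c_t(\mathcal S)=\sum_{\ell\notin\mathcal S}h_\ell$. This is therefore also the probability under Algorithm 1. ∎

**Proof of Theorem 2.** Let $\mathcal S$ be the output of the tolerance scan, and define

$$\alpha_j\triangleq\min\Big\{d(j,\mathcal E),\ \min_{k\in\mathcal D}\big(\theta_k+d(j,k)\big)\Big\}.$$

Every $k$ ends with a representative within distance $\theta_k$. By the triangle inequality, $c_t(\mathcal S)\le\sum_j\alpha_j$.

Call $k$ a *leader* if $\alpha_k=\theta_k$. We claim that $|\mathcal S|$ is at most the number of leaders. Take $\ell\in\mathcal S$ and an item $j$ that violates (10) at step $\ell$. Then $\ell$ is the only member of $\mathcal E\cup\mathcal S$ within distance $\theta_j$ of $j$. Let $k$ minimize $\theta_k+d(j,k)$, so that

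$$\theta_k+d(j,k)\le\theta_j<d(j,\mathcal E).$$

The triangle inequality gives $\theta_k<d(k,\mathcal E)$. Together with the minimality of $k$, it also gives $\theta_k\le\theta_i+d(k,i)$ for all $i\in\mathcal D$. Thus $k$ is a leader.

The closed ball of radius $\theta_k$ around $k$ contains a member of $\mathcal E\cup\mathcal S$ and lies inside the closed ball of radius $\theta_j$ around $j$. Its only representative is therefore $\ell$. Distinct kept items thus give distinct leaders, which proves the claim.

Write $\alpha_k=\min\{\theta_k,Z_k\}$, where $Z_k\in[0,\infty]$ is the minimum of the other terms and is independent of $\theta_k$. Then

$$\Pr[k\text{ is a leader}]=\mathbb E\big[1-e^{-\beta Z_k}\big]=\beta\,\mathbb E\alpha_k.$$

Consequently,

$$\mathbb E\,f_t(\mathcal S)\le(1+\beta)\sum_{j\in\mathcal D}\mathbb E\alpha_j.\tag{11}$$

Now fix an offline summary $\mathcal R$. Items in the groups of $\mathcal E_0$ satisfy $\alpha_j\le o_j$. Let $\Gamma$ be a nonempty intersection of $\mathcal D$ with the group of a member of $\mathcal R$, and let $k$ have the smallest tolerance in $\Gamma$. Then $k$ is uniform on $\Gamma$, and $\mathbb E\theta_k=1/(\beta|\Gamma|)$. Since $\alpha_j\le\theta_k+o_k+o_j$ for $j\in\Gamma$,

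$$\sum_{j\in\Gamma}\mathbb E\alpha_j\le\frac1\beta+2\sum_{j\in\Gamma}o_j.$$

There are at most $T|\mathcal R|$ such sets $\Gamma$ over all batches. Summing (11) gives

$$\mathbb E[\mathrm{ALG}]\le(1+\beta)\left(\frac{T|\mathcal R|}\beta+2C(\mathcal R)\right).\qquad∎$$

**Remark 1** *Our hard inputs have very large batches, and for large $T$ this is necessary.* The inequality $\alpha_j\le\theta_k+d(j,k)$ also holds for $k$ in an earlier batch, because then $d(k,\mathcal E)\le\theta_k$. Let $j$ be the $i$-th arriving member of the whole group $\Gamma$ of a member of $\mathcal R$. Choosing the smallest tolerance among the first $i$ members gives

$$\mathbb E\alpha_j\le\frac1{\beta i}+o_j+\frac1i\sum_{k\in\Gamma}o_k.$$

By (11), Algorithm 1 with $\beta=1$ has ratio at most $2(1+H_n)$, whatever the number of batches.

### 4.5. Dissimilarities without the Triangle Inequality

The framework of [1] also allows arbitrary nonnegative dissimilarities for which each item is its own best representative. For one batch, ratio $n$ is trivial: keep nothing if $f_1(\varnothing)\le\lambda$, and keep everything otherwise. Here and below, each item represents itself at cost zero. This bound is optimal up to a constant factor.

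**Proposition 3** *For such dissimilarities and one batch of $n=2m+1$ items, every myopic rule has ratio at least $m/4$.*

*Proof.* The batch consists of $m$ candidates, then $m$ followers, then an item $z$. An initial representative $e_0$ encodes each candidate at cost $1/m$. One candidate $i^*$, chosen uniformly at random, encodes each follower at cost $1/m$.

Draw independent $u_\ell$ uniformly from $[\ell U,(\ell+1)U)$ for $0\le\ell\le m$. Candidate $\ell$ encodes $z$ at cost $(m+2)U-u_\ell$, and $e_0$ does so at cost $(m+2)U-u_0$. All other dissimilarities between distinct points are $1$. Selecting $i^*$ and $z$ shows that $\mathrm{OPT}\le4$.

Every candidate has loss $1/m$. As in Lemma 1, the value of $\varnothing$ and the forward value of each candidate are each the sum of a fresh uniform variable of width $U$ and a term bounded independently of $U$. Up to a total variation error that vanishes as $U\to\infty$, the set of kept candidates is therefore independent of $i^*$.

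If this set has size $k$, it misses $i^*$ with probability $1-k/m$. In that case, each follower costs at least $1$. Since $k+(1-k/m)m=m$, the expected cost is at least $m-o(1)$. ∎

## 5. Conclusions

We determined how far the greedy solver of [1] can be improved by changing its decision rule. For $T$ metric batches scanned in a prescribed order, the optimal ratio is $T+2$, and one exponential coin per item attains the whole optimal trade-off between selection and encoding costs. For a single batch, this replaces the ratio $\Theta(\sqrt n)$ of double greedy by $3$. The lower bound does not cover rules that reorder a batch, evaluate additional sets, or revisit decisions. Finding the optimal ratios in those models remains open.
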